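# WHAT KINKS GIVE AWAY: PIECEWISE-LINEAR REGULARIZERS RESPOND WITH THE POSTERIOR COVARIANCE

Claude

*Autonomous unpublished manuscript*

## Abstract

The response of a variational solver is the covariance of its reconstruction under small random perturbations of the measurement. For a smooth regularizer, it identifies the curvature along the directions in which the reconstruction moves, and nothing else. Convex ReLU networks, however, are piecewise linear, so their curvature is either zero or infinite. We ask what their response reads when they approximate a smooth prior. Although the reconstructions converge to the smooth ones, the responses do not. We prove that they obey a determinantal law that is the same for every convex piecewise-linear approximation, outside a set of operators and linear terms of vanishing measure. The mean response is the Laplace posterior covariance, up to an explicit correction that is exponentially small in the residual degrees of freedom. It determines the entire Hessian of the prior in closed form, including the block that the smooth response cannot identify, even when the measurement is a single number. Among all convex approximations, the piecewise-linear ones have the largest limiting mean response.

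## 1 Introduction

A variational solver recovers an image by balancing a data fit against a regularizer, which is now often learned. Its sensitivity to the measurement carries information about this regularizer. Anonymous (2027) calls the first-order covariance of randomly perturbed re-solves the *response*, and uses its energies in frequency bands as a *fingerprint* of the prior. That work also determines what the response of a twice differentiable regularizer contains. It fixes the Hessian on the range of the solver's Jacobian, the *reachable subspace*, and leaves the remaining block free. With $m$ independent measurements of $n$ pixels, $(n-m)(n-m+1)/2$ entries stay hidden.

Many regularizers are not twice differentiable. An input-convex ReLU network (Amos et al., 2017) is piecewise linear, and its minimizers typically lie on its kinks. Such a network can approximate a smooth convex prior so well that the two reconstructions agree to any given precision. The smooth theory says nothing about its response, which motivates our question:

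*What does the response read when the prior has kinks in place of curvature, and does the answer depend on how the kinks are arranged?*

One might expect either the smooth response or an artifact of the pieces. A single response is indeed such an artifact, but its average over measurements is neither of the two.

**Our approach.** We study arbitrary sequences of convex piecewise-linear regularizers that converge to a smooth one. Intuitively, the reconstruction follows the smooth solution along a zigzag of faces, many of which point out of the reachable subspace. A face that the operator barely sees is visited rarely, but it amplifies perturbations strongly. These two effects cancel, and what remains is a combination of Jacobian minors, which passes to the limit however the faces are arranged. As a result, *the kinks reveal the curvature that the smooth solver cannot reach*.

**Main contributions.**

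- We prove a universal law for the rank and the averaged characteristic polynomial of the response, including for underdetermined problems, in Section 3.
- We compute the mean response, invert it for the full Hessian, and show that no convex approximation exceeds it, in Section 4.
- We show in closed form that a piecewise-linear copy of one prior carries the fingerprint of another, in Section 5.

## 2 Related Work

**Sensitivity of variational solvers.** The smooth response goes back to Fessler (1996). For polyhedral and partly smooth penalties, the Jacobian at one measurement is known in terms of the active face (Tibshirani & Taylor, 2012; Vaiter et al., 2017). Optimization-based samplers obtain the posterior covariance by perturbing the prior together with the data (Papandreou & Yuille, 2010; Bardsley et al., 2014). We study how the active face varies across measurements, and find the posterior covariance in re-solves that perturb the data alone.

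**Determinantal sampling.** For $M\succ0$ and a determinantally sampled set $I$ of coordinates, Mutný et al. (2020) prove $\mathbb E[(M_I)^+]=(\alpha\,\mathrm{Id}+M)^{-1}$, with an inequality for singular $M$. Dereziński et al. (2020) prove a trace formula for a determinantal design that contains the same factor $1-\det$ as our Theorem 3. These are the closest formulas to ours. There the determinantal weights are imposed by the sampler, while here they emerge from a deterministic solver with arbitrary face directions.

**Polyhedral approximation.** Jacobian minors and Hessian measures are weakly continuous (Müller, 1999; Colesanti & Hug, 2000), as are the curvature measures that weight each face of a polytope by its projector (Hug & Schneider, 2014). The law of the rank and the case of injective operators follow quickly from this classical principle. An underdetermined solver is harder, because it sees only a slice of the regularizer, and its response is neither bounded nor a combination of minors of its Jacobian. Crofton formulas (Hug & Weis, 2016) describe averages over all slices, while we obtain the limit on most individual slices. Our second-moment argument is in the spirit of the slicing theorems of geometric measure theory (Mattila, 1995).

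## 3 The Response of a Piecewise-Linear Prior

We first recall what one response reads. We then state the law that the responses follow across measurements, and apply it to prescribed operators.

### 3.1 A Single Response Reads a Face

**Notations.** For an operator $A\in\mathbb R^{m\times n}$ and a convex regularizer $R:\mathbb R^n\to\mathbb R$, the solver is

$$\hat x(b)\in\arg\min_x\ \tfrac12\|Ax-b\|^2+R(x)-\langle\zeta,x\rangle. \tag{1}$$

The regularization parameter is absorbed into $R$. The vector $\zeta$ is a linear term of the regularizer, such as the skip connection of an input-convex network. We write $\theta=(A,\zeta)$ and $M=A^\top A$. The response per unit perturbation variance is $C=JJ^\top$, where $J=\partial\hat x/\partial b$. A regularizer is *piecewise linear* if it is a maximum of finitely many affine functions.

**Assumption A1** (Approximation of a smooth prior). *The regularizer $R$ is $C^2$ with positive definite Hessian, and the convex functions $R_k:\mathbb R^n\to\mathbb R$ converge pointwise to $R$.*

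We let $\theta$ range over $\Omega=\mathbb R^{m\times n}\times\mathcal Z$, where $\mathcal Z=\nabla R(\mathbb R^n)$. This set is open, and $\mathcal Z=\mathbb R^n$ if $R$ is strongly convex. For $\theta\in\Omega$, the smooth problem has a unique minimizer $\hat x$, at which we set

$$H=\nabla^2R(\hat x),\qquad G=M+H,\qquad S=AG^{-1}A^\top.$$

The eigenvalues $f_1,\dots,f_m\in[0,1)$ of $S$ are the *filter factors*. The smooth response is $G^{-1}MG^{-1}$, whereas $G^{-1}$ is the covariance of the Laplace approximation to the posterior whose negative log-density is the objective in Equation (1).

We write $J_k$ and $C_k$ for the Jacobian and the response of the solver with regularizer $R_k$. On any compact set of $(\theta,b)$, they exist almost everywhere for large $k$, as shown in Section A.1.

**The response on a face.** The *face direction* of a piecewise-linear $R_k$ at a point is the subspace along which $R_k$ is affine near that point. If the columns of $U$ form an orthonormal basis of the face direction at the reconstruction, then almost everywhere

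$$C_k=U(U^\top MU)^{-1}U^\top, \tag{2}$$

as in Vaiter et al. (2017). The matrix $H$ does not appear in Equation (2), so it can enter only through how often each face occurs.

### 3.2 Responses Across Measurements Follow a Universal Law

Let $\mathbb E_b$ be the average over measurements with a continuous, compactly supported density $\pi$, and let $[t^j]$ extract the coefficient of $t^j$.

**Theorem 1** (Universal response law). *Under Assumption A1, let every $R_k$ be piecewise linear. For every symmetric $\Theta\in\mathbb R^{n\times n}$ and every $0\le j\le m$,*

$$\mathbb E_b\big[\mathbf 1\{\operatorname{rank}C_k=j\}\det(I+\Theta C_k)\big]\ \longrightarrow\ \mathbb E_b\!\left[\frac{[t^j]\det\big(H+t(M+\Theta)\big)}{\det G}\right] \tag{3}$$

*in $L^1_{\rm loc}(\Omega)$, as functions of $\theta$.*

Both sides of Equation (3) refer to one operator and one regularizer, and only the measurement is averaged. The convergence holds in probability when $\theta$ is drawn once from any density, and along a subsequence it holds for almost every $\theta$. Nothing is assumed about the shapes, sizes or orientations of the pieces.

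**The degrees of freedom are a sum of coin flips.** At $\Theta=0$, we have $\det(H+tM)/\det G=\prod_i(1-f_i+tf_i)$. Locally in $b$, the rank of the response is therefore distributed in the limit as a sum of independent Bernoulli variables whose parameters are the filter factors.

### 3.3 The Law Applies to Prescribed Operators

Some exceptional parameters are unavoidable, as Example 2 shows. In imaging, the operator is given, and we now show that the genericity can be placed on the regularizer instead. We also remove the linear term.

**Proposition 2** (Prescribed parameters). *In the setting of Theorem 1, the following hold.*

*(i) If $A$ is injective, Equation (3) holds at every $\zeta\in\mathcal Z$.*

*(ii) Fix any $A$ of rank $m$, and draw $(W,\zeta)$ from a density on $\mathbb R^{n\times n}\times\mathcal Z$. Then Equation (3) holds in probability for the regularizers $R_k(Wx)-\langle\zeta,Wx\rangle$, where $H$ is the Hessian of $x\mapsto R(Wx)$.*

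*(iii) Fix any $A$ that is injective on every face direction of dimension at most $m$ of every $R_k$. Then Equation (3) holds at every single $b$, with $\mathbb E_b$ replaced by the average over $\zeta$ with a continuous density compactly supported in $\mathcal Z$.*

*(iv) Let $\zeta=0$ and $m\ge2$, and let $R$ have a minimizer $x_{\min}$. For $j<m$, Equation (3) holds in $L^1_{\rm loc}$ on the set of operators with $Ax_{\min}\notin\operatorname{supp}\pi$.*

In (ii), the matrix $W$ modifies the input weights of the network and may be arbitrarily close to the identity. This covers any given inpainting, MRI or CT operator of full row rank.

## 4 The Mean Response Identifies the Full Curvature

The *mean response* $\mathbb E_b[C_k]$ is the covariance of the re-solves pooled over measurements. It is the term of Equation (3) that is linear in $\Theta$, summed over $j$. Let the columns of $N$ form a basis of $\operatorname{Null}(A)$.

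**Theorem 3** (The mean response is the posterior covariance). *In the setting of Theorem 1, $\mathbb E_b[C_k]\to\mathbb E_b[\bar C]$ in $L^1_{\rm loc}(\Omega)$, where, for $A$ of full rank,*

$$\bar C=G^{-1}-\delta\,N(N^\top HN)^{-1}N^\top,\qquad \delta=\det S\le e^{-\operatorname{tr}(I-S)}. \tag{4}$$

*If $A$ is injective, then $\bar C=G^{-1}$. If $m<n$, then $(1-\delta)G^{-1}\preceq\bar C\preceq G^{-1}$, and $\bar C$ and $A$ determine the entire Hessian through*

$$S=A\bar CA^\top,\qquad H=(1-\delta)\,\bar C^{-1}+A^\top(\delta S^{-1}-I)A. \tag{5}$$

Letting $\pi$ concentrate at a measurement $b_0$, after $k\to\infty$, yields $\bar C$ at $b_0$, and hence the Hessian at $\hat x(b_0)$. Each response has rank at most $m$, but $\bar C$ has rank $n$. Thus, *the hidden block of the Hessian is a limitation of smooth solvers, and not of the measurement*. The perturbation level need not be known either. By Equation (2), $AC_kA^\top$ is an orthogonal projector, so before normalization its nonzero eigenvalues equal the perturbation variance.

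**Smooth and piecewise-linear priors are the two extremes.** Other parametrizations, such as splines or ReLU networks with an added quadratic term, have a mean response between these two cases.

**Theorem 4** (Sharp bounds for all convex approximations). *Under Assumption A1 alone, there are functions $\eta_k\to0$ in $L^1_{\rm loc}(\Omega)$ such that*

$$\mathbb E_b[G^{-1}MG^{-1}]-\eta_kI\ \preceq\ \mathbb E_b[C_k]\ \preceq\ \mathbb E_b[\bar C]+\eta_kI.$$

*The lower limit is attained by $R_k=R$, and the upper limit by every piecewise-linear sequence.*

We prove Theorems 3 and 4 in Section A.4.

## 5 Consequences for Fingerprints

We now address two questions. **(Q1)** Is the effect visible at a single measurement? **(Q2)** How does the response reach the hidden directions?

### 5.1 A Piecewise-Linear Copy Carries the Fingerprint of Another Prior (Q1)

**Proposition 5** (Band energies concentrate). *In the setting of Theorem 1, fix an injective $A$, any $\zeta\in\mathcal Z$, and an orthogonal projector $P\ne0$. Let $e_k=\operatorname{tr}(PC_k)$, $e=\operatorname{tr}(PG^{-1})$ and $\kappa=\|PM^{-1}P\|_2$. Then*

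$$\limsup_{k\to\infty}\ \mathbb E_b\big[(e_k/e-1)^2\big]\le\mathbb E_b[\kappa/e].$$

For denoising, $\kappa/e=1/\operatorname{tr}(PS)$ is the reciprocal of the degrees of freedom in the band. When these are large, a typical measurement already shows the band energies of $G^{-1}$.

**Example 1** (Stationary priors). Let $A$ and the Hessian of a quadratic $R$ be periodic convolutions with symbols $a(\omega)\neq0$ and $h(\omega)>0$. The response spectrum of $R$ and the limiting mean spectrum of any piecewise-linear approximation are, respectively,

$$\frac{|a|^2}{(|a|^2+h)^2}\qquad\text{and}\qquad\frac1{|a|^2+h}.$$

At attenuated frequencies, the first tends to zero, while the second tends to the prior power spectrum $1/h$. The second is exactly the response spectrum of a different smooth prior, with symbol $h'=|a|\sqrt{|a|^2+h}-|a|^2$. A fine ReLU copy of $h$ thus reconstructs like $h$ and has the mean band energies of $h'$.

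### 5.2 A Scalar Measurement Reveals Every Curvature (Q2)

**Example 2** (One measurement). Let $m=1$ and $A=a^\top$. Write a quadratic prior in its eigenbasis as $R(x)=\frac12\sum_ih_ix_i^2$, and suppose that every $a_i\ne0$. Let $R_k$ interpolate each term linearly on $k^{-1}\mathbb Z\cap[-k,k]$, with linear extension, so that consecutive slopes differ by $h_i/k$.

Let $y=b-a^\top x$ be the residual. Coordinate $i$ stays at a knot until $\zeta_i+a_iy$ meets a slope. It then slides to the next knot at constant $y$, while $b$ advances by $|a_i|/k$. For almost every $\zeta$, no two coordinates slide together, so during a slide the only nonzero entry of the response is $(C_k)_{ii}=1/a_i^2$.

Per unit of $y$, the slides of coordinate $i$ occupy a length $a_i^2/h_i+O(1/k)$ of measurements. The total length is $1+\gamma+O(1/k)$, where $\gamma=a^\top H^{-1}a$. The factors $a_i^2$ cancel, and

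$$\mathbb E_b[C_k]\to\frac{H^{-1}}{1+\gamma},$$

in agreement with Equation (4). In contrast, the smooth response $H^{-1}aa^\top H^{-1}/(1+\gamma)^2$ has rank one. If some $a_i=0$, that coordinate never moves and the formula fails, so Theorem 1 cannot hold at every $\theta$.

**Scope.** Our results concern exact minimizers and the first-order response, which describes perturbations that are small relative to the pieces. At a fixed perturbation level, the re-solves converge to the smooth ones as $k\to\infty$. We prove no rate in $k$. For underdetermined problems, we do not claim concentration, because rare measurements can carry the mean, as they do in Example 2 for small $a_i$.

## 6 Conclusion

We asked what the response reads when a prior has kinks in place of curvature. For generic parameters, its mean is independent of the arrangement of the kinks and equals the Laplace posterior covariance up to an explicit correction. A response fingerprint therefore depends on the parametrization of a prior as well as on the prior itself, and a piecewise-linear parametrization exposes the whole Hessian.

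## A Proofs and Supporting Results

We use four standard facts.

- **(F1)** Pointwise convergence of finite convex functions to a finite limit is locally uniform (Rockafellar, 1970, Theorem 10.8). If the limit has a unique minimizer, comparison on small spheres shows that minimizers eventually exist and all converge to it.
- **(F2)** A locally Lipschitz map $T$ from an open subset of $\mathbb R^d$ to $\mathbb R^d$ is differentiable almost everywhere and satisfies the area formula $\int F|\det\nabla T|\,du=\int\sum_{T(u)=v}F(u)\,dv$. It maps null sets and its critical set to null sets (Evans & Gariepy, 1992).
- **(F3)** If uniformly Lipschitz maps converge locally uniformly, every minor of their Jacobians converges weakly-$*$ in $L^\infty$ to the corresponding minor of the limit (Müller, 1999).
- **(F4)** Measurable maps $\Pi_k$ from $\mathbb R^n$ to a compact set of matrices have a subsequence and probability measures $\nu_z$ such that $g(\Pi_k(z))\to\langle\nu_z,g\rangle$ weakly-$*$ for every continuous $g$. These are the *Young measures* of the subsequence (Müller, 1999).

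### A.1 The response in proximal coordinates

The proximal map $X=(I+\partial R)^{-1}$ of a finite convex function is a nonexpansive gradient of a convex function (Moreau, 1965). Its Jacobian $\Pi$ therefore lies almost everywhere in the compact set $\mathcal P=\{0\preceq\Pi\preceq I\}$. For symmetric $B$, define

$$D(B,\Pi)=\det(I-\Pi+B\Pi),\qquad D_j(B,\Pi)=[t^j]\,D(tB,\Pi).$$

By the Cauchy–Binet formula, both are linear combinations of minors of $\Pi$, where the constant $1$ counts as a minor. We abbreviate $D=D(M,\Pi)$ and $E(\Pi)=\operatorname{Null}(I-\Pi)$.

**Lemma 6** (Determinants). *Let $\Pi\in\mathcal P$.*

*(a) If $\Pi=(I+H)^{-1}$ with $H\succ0$, then $D(B,\Pi)=\det(H+B)\det\Pi$.*

*(b) If $\Pi=UU^\top$ with $U^\top U=I$, then $D(B,\Pi)=\det(U^\top BU)$.*

*(c) If $\dim E(\Pi)>j$, then $D_j(B,\Pi)=0$.*

*(d) We have $D\ge0$, and $D>0$ if $A$ is injective on $E(\Pi)$.*

*Proof.* Part (a) follows from $I-\Pi=H\Pi$, and (b) from Sylvester's determinant identity. For (c), in an eigenbasis of $\Pi$, the matrix $I-\Pi+tB\Pi$ has $\dim E(\Pi)$ columns divisible by $t$.

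Nonnegativity in (d) follows from (a) by continuity. Suppose that $(I-\Pi+M\Pi)v=0$. Pairing with $\Pi v$ gives $v^\top\Pi(I-\Pi)v+\|A\Pi v\|^2=0$, so $\Pi v\in E(\Pi)\cap\operatorname{Null}(A)$. Injectivity gives $\Pi v=0$, and then $v=0$. □

**Minimizers.** Set $q=A^\top b+\zeta$ and $\Psi(z)=z-X(z)+MX(z)$. A point $x$ solves Equation (1) exactly when $q-Mx\in\partial R(x)$. Hence $x\mapsto z=x+q-Mx$ is an affine bijection from the set of minimizers onto $\Psi^{-1}(q)$, with inverse $X$.

We call $z$ *regular* if $X$ is differentiable there and $D=\det\nabla\Psi(z)\neq0$. By (F2), for almost every $q$, all points of $\Psi^{-1}(q)$ are regular. A regular point is isolated in the convex set $\Psi^{-1}(q)$, so the minimizer is unique. By (F1), solutions $z'$ exist for $q'$ near $q$ and tend to $z$ as $q'\to q$. Expanding $\Psi(z')-\Psi(z)=q'-q$ shows that every selection of minimizers is differentiable at $q$, with derivative

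$$K=\Pi(I-\Pi+M\Pi)^{-1}.$$

Thus $J=KA^\top$, and multiplying out gives

$$\det\big(I+(B-M)K\big)=D(B,\Pi)/D. \tag{6}$$

**Piecewise-linear regularizers.** Partition the points $z$ by the set of affine pieces that are active at $X(z)$. On each part, $X(z)$ lies in a translate of the face direction, and $z-X(z)$ lies in a translate of its orthogonal complement. Hence $\Pi=UU^\top$ almost everywhere on that part. At such a regular point, $K=U(U^\top MU)^{-1}U^\top$, as multiplication by $I-\Pi+M\Pi$ confirms. Therefore $C=KMK=K$, which is Equation (2). Lemma 6(b) and Equation (6) now give

$$\mathbf 1\{\operatorname{rank}C=j\}\det(I+\Theta C)=D_j(M+\Theta,\Pi)/D. \tag{7}$$

**Convergence.** From here on, objects with subscript $k$ belong to $R_k$, and the others to the smooth $R$. We apply (F1) along convergent sequences of parameters. It shows that $X_k\to X$ locally uniformly. It also shows that all solutions $z_k(\theta,b)$ and residuals $b-A\hat x_k$ converge to $z(\theta,b)$ and $y(\theta,b)=b-A\hat x$, uniformly on compact subsets of $\Omega\times\mathbb R^m$.

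### A.2 Averaging over measurements

**Lemma 7** (Convergence at most parameters). *Under Assumption A1, let $L(A,\Pi)$ be a linear combination of minors of $\Pi$ with coefficients continuous in $A$, and suppose that $L=0$ whenever $\dim E(\Pi)>m$. For every $\psi\in C_c(\Omega\times\mathbb R^m)$,*

$$\int\psi\,\frac LD\big(A,\Pi_k(z_k)\big)\,db\ \longrightarrow\ \int\psi\,\frac LD\big(A,\Pi(z)\big)\,db\qquad\text{in }L^1(\Omega).$$

*Proof.* It suffices to prove the claim along a further subsequence of any subsequence, so we may assume that $\Pi_k$ has Young measures $\nu_z$. By (F3), for almost every $z$ and all $A$,

$$\langle\nu_z,L(A,\cdot)\rangle=L(A,\Pi(z)),\qquad\langle\nu_z,D(M,\cdot)\rangle=D(M,\Pi(z))>0. \tag{8}$$

For a continuous function $g(A,\Pi)$, define

$$g_k(\theta,b)=g\big(A,\Pi_k(z_k(\theta,b))\big),\qquad \bar g(\theta,b)=\frac{\langle\nu_z,gD\rangle}{\langle\nu_z,D\rangle}\bigg|_{z=z(\theta,b)}.$$

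Both are defined almost everywhere and are locally bounded, uniformly in $k$.

**Step 1: two measurements decorrelate.** We claim that, for continuous $g,g'$ and $\chi\in C_c(\Omega\times\mathbb R^{2m})$,

$$\int\chi\,g_k(\theta,b)\,g_k'(\theta,b')\ \longrightarrow\ \int\chi\,\bar g(\theta,b)\,\bar g'(\theta,b'), \tag{9}$$

where the integrals are over $(\theta,b,b')$. Since $\partial y/\partial b=I-S\succ0$, the open set $\mathcal O$ on which $y(\theta,b)$ and $y(\theta,b')$ have different first components has full measure. By boundedness, we may assume that $\operatorname{supp}\chi\subset\mathcal O$.

Let $a^\top$ be the first row of $A$, and let $A_\perp$ contain the other rows. We change variables to $u=(A_\perp,z,y,z',y')$ with $y_1\ne y_1'$, using the optimality conditions

$$z-X_k(z)=\zeta+A^\top y,\qquad b=y+AX_k(z), \tag{10}$$

and their primed copies, which share the same $A$ and $\zeta$. The first equation and its copy form a linear system for $(\zeta,a)$ with determinant $(y_1'-y_1)^n$. The second equation and its copy then give $b$ and $b'$. This defines a locally Lipschitz map $T_k(u)=(\theta,b,b')$, which converges locally uniformly to the corresponding map $T$ for $R$.

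The derivative of Equation (10) with respect to $(z,y)$ has determinant

$$\det\begin{pmatrix}I-\Pi_k(z)&-A^\top\\A\Pi_k(z)&I\end{pmatrix}=D(M,\Pi_k(z)).$$

The derivative of all four equations with respect to $(\zeta,a,b,b')$ is block triangular, with absolute determinant $|y_1-y_1'|^n$. By implicit differentiation,

$$|\det\nabla T_k|=\frac{D(M,\Pi_k(z))\,D(M,\Pi_k(z'))}{|y_1-y_1'|^n}.$$

By Section A.1, for large $k$, almost every point of $\operatorname{supp}\chi$ has exactly one preimage, and all preimages lie in a fixed compact subset of $\{y_1\neq y_1'\}$. By (F2), the left side of Equation (9) equals

$$\int\frac{\chi(T_k(u))}{|y_1-y_1'|^n}\,(gD)\big(A_k(u),\Pi_k(z)\big)\,(g'D)\big(A_k(u),\Pi_k(z')\big)\,du,$$

where $A_k(u)$ is the operator in $T_k(u)$. By uniform continuity, replacing $T_k$ by $T$ changes this integral by $o(1)$.

The variables $z$ and $z'$ are now separate variables of integration. The pair $(\Pi_k(z),\Pi_k(z'))$ therefore has Young measures $\nu_z\otimes\nu_{z'}$, by Fubini's theorem for product integrands and the Stone–Weierstrass theorem in general. Passing to the limit and changing variables back with $T$ proves Equation (9).

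**Step 2: bounded statistics converge strongly.** Let $F_k(\theta)=\int\psi g_k\,db$ and $F(\theta)=\int\psi\bar g\,db$. These functions are uniformly bounded and have a common compact support. Equation (9) with $g'=1$ gives $F_k\to F$ weakly in $L^2$. With $g'=g$ and $\chi=\psi(\theta,b)\psi(\theta,b')$, it gives $\|F_k\|_2\to\|F\|_2$. Hence $F_k\to F$ in $L^2$, and so in $L^1$.

**Step 3: nearly singular faces carry no mass.** Take $g=L/(D+\varepsilon)$, so that $L-gD=\varepsilon L/(D+\varepsilon)$. For fixed $(A,b)$, the map $z\mapsto\zeta=\Psi_k(z)-A^\top b$ has Jacobian determinant $D$. On $\operatorname{supp}\psi$, the variables $A$, $b$ and $z_k$ are bounded. By (F2), for a constant $c$ independent of $\varepsilon$ and of large $k$,

$$\int|\psi|\,\Big|\frac LD\big(A,\Pi_k(z_k)\big)-g_k\Big|\,d\theta\,db\ \le\ c\,\rho(\varepsilon),\qquad \rho(\varepsilon)=\sup_{\Pi\in\mathcal P}\int_{\|A\|\le c}\frac{\varepsilon|L|}{D+\varepsilon}\,dA.$$

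The same bound holds for $(L/D)(A,\Pi(z))-\bar g$. This follows from Equation (8) and Fubini's theorem, because $\nu_z$ does not depend on $A$.

Fix $\Pi$. If $\dim E(\Pi)>m$, then $L=0$. Otherwise, almost every $A$ is injective on $E(\Pi)$, and $D>0$ by Lemma 6(d). The integral that defines $\rho$ thus decreases to zero as $\varepsilon\downarrow0$. It is continuous in $\Pi$, so Dini's theorem gives $\rho(\varepsilon)\to0$. By Step 2, the $L^1$ error in the lemma has limit superior at most $2c\rho(\varepsilon)$, which completes the proof. □

### A.3 Proofs of Theorem 1 and Propositions 2 and 5

**Theorem 1.** Take $L=D_j(M+\Theta,\Pi)$, which is admissible by Lemma 6(c), and $\psi=\eta(\theta)\pi(b)$ for a cutoff $\eta$. In Lemma 7, Equation (7) identifies the left side with that of Equation (3), and Lemma 6(a) identifies the right side. □

**Proposition 2(i).** The solution maps $q\mapsto(M+\partial R_k)^{-1}(q)$ are $\|M^{-1}\|_2$-Lipschitz and converge locally uniformly. By (F3), the minors of their Jacobians $K_k$ converge weakly-$*$ to those of $G^{-1}$. By Equations (6) and (7), the integrand in Equation (3) equals $[t^j]\det\big(I+(t(M+\Theta)-M)K_k\big)$, which is a combination of these minors. Since $A^\top$ is surjective, $q=A^\top b+\zeta$ has an integrable density, and the claim follows. □

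**Proposition 2(ii).** Substitute $x'=Wx$. The operator becomes $AW^{-1}$, and $(AW^{-1},\zeta)$ has a density because $A$ has rank $m$. The response becomes $WC_kW^\top$, and Equation (3) is preserved when $\Theta$ is replaced by $W^{-\top}\Theta W^{-1}$. Both sides are polynomials of bounded degree in $\Theta$. Theorem 1 therefore gives convergence in probability of their coefficients, which permits this random substitution. □

**Proposition 2(iii).** Let $\varrho$ be the density of $\zeta$, and let $L=D_j(M+\Theta,\Pi)$. By (F2) and Equation (7), the left side equals

$$\int\varrho\big(\Psi_k(z)-A^\top b\big)\,L\big(A,\Pi_k(z)\big)\,\mathbf 1\{D>0\}\,dz.$$

By hypothesis and Lemma 6(c,d), $D=0$ implies $L=0$, so the indicator can be dropped. The first factor converges uniformly, with supports in a fixed compact set. We apply (F3) and change variables back. □

**Proposition 2(iv).** We repeat the proof of Lemma 7 with rows of $A$ in the role of $\zeta$. On $\operatorname{supp}\psi$, we have $y\ne0$, because $y=0$ forces $\nabla R(\hat x)=0$ and $b=Ax_{\min}$. By a partition of unity, we may assume that some $|y_i|$ is bounded below there.

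Solving Equation (10) for row $i$ and $b$ gives a locally Lipschitz map $(A_\perp,z,y)\mapsto(A,b)$ with absolute Jacobian determinant $D/|y_i|^n$, where $A_\perp$ now omits row $i$. By (F2), the solution is regular for almost every $(A,b)$.

In Step 1, we solve for the first two rows of $A$. This replaces $y_1-y_1'$ by $y_1y_2'-y_2y_1'$, which is nonzero almost everywhere because $b\mapsto y$ is a local diffeomorphism. Step 2 is unchanged.

In Step 3, we use the map above. The integral in $\rho$ is then over bounded $A_\perp$, and the supremum is over $(\Pi,y,p)$ in a compact set, with row $i$ determined by $A^\top y=p$. Since $j<m$, we have $L=0$ unless $\dim E(\Pi)\le m-1$. In that case almost every $A_\perp$ is injective on $E(\Pi)$, and Dini's theorem applies as before. □

**Proposition 5.** By Equation (2), $C_k=K_k\preceq M^{-1}$, so $\operatorname{tr}[(PK_kP)^2]\le\kappa e_k$. The quantities $e_k$ and $s_k=e_k^2-\operatorname{tr}[(PK_kP)^2]$ are combinations of minors of $K_k$. As in Proposition 2(i), they converge weakly-$*$ to $e$ and to a limit at most $e^2$, respectively. The claim follows by averaging

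$$(e_k/e-1)^2\le\frac{s_k+\kappa e_k}{e^2}-\frac{2e_k}e+1.\qquad\square$$

### A.4 Proofs of Theorems 3 and 4

**The mean response.** We sum Equation (3) over $j\le m$ and take the term linear in $\Theta$. The limit $\bar C$ is the sum of the coefficients of degree at most $m$ of $t\operatorname{adj}(H+tM)/\det G$.

Choose $V=(v_1,\dots,v_n)$ with $V^\top GV=I$ and $V^\top MV=\operatorname{diag}(\mu_1,\dots,\mu_n)$, in decreasing order. The nonzero $\mu_i$ are the nonzero eigenvalues of $S=(AV)(AV)^\top$, and

$$\frac{t\operatorname{adj}(H+tM)}{\det G}=t\sum_{i=1}^nv_iv_i^\top\prod_{l\ne i}(1-\mu_l+t\mu_l).$$

If $m\ge n$, all coefficients are retained, and $\bar C=VV^\top=G^{-1}$. If $m<n$, the terms with $i\le m$ have degree $m$. Those with $i>m$ have degree $m+1$ and leading coefficient $\delta v_iv_i^\top$. Hence

$$\bar C=V\operatorname{diag}\big(I_m,(1-\delta)I_{n-m}\big)V^\top. \tag{11}$$

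The vectors $v_i$ with $i>m$ form an $H$-orthonormal basis of $\operatorname{Null}(A)$, so $\sum_{i>m}v_iv_i^\top=N(N^\top HN)^{-1}N^\top$. This proves Equation (4) and the two-sided bound on $\bar C$. The estimate for $\delta$ follows from $f_i\le e^{f_i-1}$.

**Recovery of the Hessian.** Since $AN=0$, we have $A\bar CA^\top=S$. Moreover, $V^\top A^\top S^{-1}AV=\operatorname{diag}(I_m,0)$, and Equation (11) gives $V^\top\bar C^{-1}V=\operatorname{diag}(I_m,(1-\delta)^{-1}I_{n-m})$. Therefore $(1-\delta)\bar C^{-1}+\delta A^\top S^{-1}A=G$, which is Equation (5). □

**Theorem 4.** For $A$ of full rank and $D>0$, define the symmetric matrix $\mathcal C(A,\Pi)$ by

$$\operatorname{tr}(\Theta\,\mathcal C)=\frac1D\,\frac{d}{ds}\Big|_{s=0}\sum_{j\le m}D_j(M+s\Theta,\Pi).$$

If $0\prec\Pi\prec I$, then Lemma 6(a) shows that $\mathcal C$ is the matrix $\bar C$ for the Hessian $\Pi^{-1}-I$. In the notation above for this Hessian, $K=VV^\top$ and $KMK=V\operatorname{diag}(\mu)V^\top$, so

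$$KMK\preceq\mathcal C,\qquad KA^\top=\mathcal CA^\top.$$

By continuity, both relations hold for every $\Pi\in\mathcal P$ with $D>0$.

The entries of $D\mathcal C$ and $D\mathcal CA^\top$ are admissible in Lemma 7. The first relation therefore gives the upper bound. The second, with the entries of $\pi J$ as weights, gives $\mathbb E_b[J_kJ^\top]\to\mathbb E_b[JJ^\top]$ in $L^1_{\rm loc}(\Omega)$. The lower bound follows by averaging $C_k\succeq J_kJ^\top+JJ_k^\top-JJ^\top$. The choice $R_k=R$ attains the lower limit, and Theorem 3 shows that piecewise-linear sequences attain the upper limit. □
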